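# Bounded Satisfiability for PCTL without Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand, Fearnley, and Schewe reduced bounded satisfiability for PCTL over simple Markov chains, which are driven by fair coins and may contain hidden states, to an SMT problem of linear size. Their reduction treats each of the three temporal operators separately, and it excludes spurious solutions with distance functions. We give a shorter reduction with a complete correctness proof. One pair of linear equations, $x=r+Qx$ and $y=x+Qy$, handles all temporal operators as well as the condition on hidden states. We also give short proofs of their two complexity results: the problem is NP-complete when the state bound and the step bounds are written in unary, and the size of a smallest simple model is NP-hard to approximate within any polynomial factor.

## 1 Introduction

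The logic PCTL [9] expresses quantitative properties of Markov chains. Its general and finite satisfiability problems are both undecidable [6]. Following bounded synthesis [13], Bertrand, Fearnley, and Schewe [2] asked a more tractable question:

"Given $\phi$ and $b$, does $\phi$ have a model with at most $b$ states that can be run with a fair coin?"

Their main result reduces this question to satisfiability modulo linear real arithmetic and uninterpreted functions. The difficulty is that the probabilities of an until formula form the *least* non-negative solution of a system $x=r+Qx$, which may have other solutions. A model checker removes those by a graph search. Here the graph is one of the unknowns, so the search is encoded in [2] by a distance function. Ranking variables play the same part in later encodings for parametric models [10] and in certificates for reachability probabilities [4]. For chains with arbitrary real probabilities, a different problem that we do not treat, bounded satisfiability has been decided through the existential theory of the reals [5].

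### Results

We reprove the reduction of [2] (Theorem 5) using two observations.

First, no graph search is needed. Among the solutions of $x=r+Qx$, the vector of probabilities is the only one for which $y=x+Qy$ is solvable. This takes a few lines of linear algebra.

Second, only one temporal operator is needed. An unbounded until is a bounded until whose counter never runs out. In the presence of hidden states, $\bot\,\mathcal U\,\beta$ says that the first real state satisfies $\beta$. This expresses both the next operator and the requirement that a real state is always reachable.

For these tasks, [2] uses twenty constraint schemes in four groups, with two kinds of distance function. We use two equations built from one three-case term, two threshold tests, and one positivity test. Correctness needs a single probabilistic argument.

The same equations give membership in NP, for unary state and step bounds, without appeal to a model checking algorithm (Proposition 6). For inapproximability (Proposition 7), a one-line recursive formula replaces the tree with numbered levels of [2].

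### Origins of the ideas

The two equations are a form of the classical gain and bias equations for multichain Markov reward processes [3], [12, Section 8.2], and we do not claim Lemma 8 as new. Ávila and Junca [1] treat reachability as a long-run average reward. The function $y$ is also close to the generalised ranking supermartingales of Kura, Unno, and Tsukada [11]. Our contribution is to make these equations carry the whole reduction.

From [2] we keep the representation of a chain by two successor functions, the truth function for each sub-formula, the guess-and-check approach to NP, and the idea of disjoining a boolean formula with one that forces a large tree. Formulas that force trees are standard in modal logic [8]. Our proofs use only two cited facts: 3SAT is NP-hard, and Gaussian elimination solves rational linear systems in polynomial time [7].

## 2 Preliminaries

### 2.1 Markov chains

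▶ **Definition 1** (Markov chain). A finite Markov chain $\mathcal M=(S,\mathbf P,\iota,L)$ consists of a finite set $S$ of states, a stochastic matrix $\mathbf P$ indexed by $S$, an initial state $\iota$, and a labelling $L$ of the states by sets of atomic propositions.

We write $\Pr^s$ for the usual probability measure on the infinite paths $s_0s_1\cdots$ with $s_0=s$. A state is *reachable* from $s$ if it is visited with positive probability under $\Pr^s$. In particular, $s$ is reachable from itself.

### 2.2 PCTL

▶ **Definition 2** (PCTL syntax). State formulas $\phi$ and path formulas $\tau$ are given by

$$\phi::=\top\mid a\mid\neg\phi\mid\phi\wedge\phi\mid\mathbb P_{\bowtie\lambda}\tau,\qquad\qquad \tau::=\bigcirc\phi\mid\phi\,\mathcal U^{\le n}\phi,$$

where $a$ is an atomic proposition, ${\bowtie}\in\{<,\le,=,\ge,>\}$, $\lambda\in[0,1]$ is rational, and $n\in\mathbb N\cup\{\infty\}$.

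We write $\mathcal U$ for $\mathcal U^{\le\infty}$ and $\bot$ for $\neg\top$, and we set $\infty-1=\infty$. The length of $\phi$ in bits is $|\phi|$.

## 3 Setting and problem statement

The models and their semantics are those of [2].

▶ **Definition 3** (Simple Markov chains). A *coin chain* is a finite Markov chain whose transition probabilities lie in $\{0,\frac12,1\}$ and whose states are divided into *real* and *hidden* ones. It is *simple* if its initial state is real and a real state is reachable from every state.

▶ **Definition 4** (Semantics). In a coin chain, atomic propositions and boolean connectives have their usual meaning, and $s\models\mathbb P_{\bowtie\lambda}\tau$ iff $\Pr^s(\tau)\bowtie\lambda$. A path $s_0s_1\cdots$ satisfies

- $\bigcirc\beta$ iff $s_1s_2\cdots$ contains a real state, and the first one satisfies $\beta$;
- $\alpha\,\mathcal U^{\le n}\beta$ iff it has a *witness*. This is a position $i$ such that $s_i$ is real and satisfies $\beta$, at most $n$ positions $j<i$ carry a real state, and each of those real states satisfies $\alpha$.

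A *simple model* of $\phi$ is a simple chain whose initial state satisfies $\phi$. The *bounded satisfiability problem* asks, for given $\phi$ and $b\ge1$, whether $\phi$ has a simple model with at most $b$ states. Asking for exactly $b$ states gives the same problem, because we can add unreachable real states with self-loops.

A path satisfies $\bot\,\mathcal U\,\beta$ iff it has a first real state and this state satisfies $\beta$. Hence, in every coin chain,

$$\Pr\nolimits^s(\bigcirc\beta)=\sum_{t\in S}\mathbf P(s,t)\Pr\nolimits^t(\bot\,\mathcal U\,\beta),\tag{1}$$

$$\Pr\nolimits^s(\bot\,\mathcal U\,\top)>0\iff\text{a real state is reachable from }s.\tag{2}$$

We can now state the main theorem. As in [2], constraints may quantify over finite types, and their size is the number of symbols, where a function name or a numeral counts as one symbol.

▶ **Theorem 5.** *From a PCTL formula $\phi$ and a bound $b$, one can construct in linear time a system of constraints over linear real arithmetic and uninterpreted functions that is satisfiable if, and only if, $\phi$ has a simple model with at most $b$ states. Its quantifiers range over finite types, and its size is linear in the number of sub-formulas of $\phi$.*

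For the complexity of the problem, $b$ is written in unary, since [2] measures the joint size of formula and model. The finite step bounds are written in unary too. This convention is implicit in [2], whose encoding has $n+1$ functions for a step bound $n$. We do not claim membership in NP for binary step bounds.

▶ **Proposition 6.** *With $b$ and the finite step bounds in unary, bounded satisfiability is NP-complete. It is NP-hard for every fixed $b\ge1$.*

The approximation result holds for factors much larger than polynomial.

▶ **Proposition 7.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the number of states of a smallest simple model of $\phi$ within a factor $2^{|\phi|^{1-\varepsilon}}$, and hence within any factor polynomial in $|\phi|$. This holds even for formulas that are known to have a simple model.*

Theorem 5 is proved in Section 4, and the two propositions in the appendices.

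## 4 Reduction to an SMT problem

### 4.1 The model

Let $\mathsf{States}=\{1,\dots,b\}$. The *model functions* are

- $\mathsf{left},\mathsf{right}:\mathsf{States}\to\mathsf{States}$, the successors for the two outcomes of the coin, which may coincide;
- $\mathsf{exists}:\mathsf{States}\to\mathbb B$, which marks the real states;
- $\mathsf{sat}_a:\mathsf{States}\to\mathbb B$ for each atomic proposition $a$ of $\phi$, which gives the labelling.

Every interpretation of these functions describes a coin chain $\mathcal M$ with initial state $1$. Up to renaming states and ignoring propositions outside $\phi$, every coin chain with $b$ states arises in this way.

### 4.2 The formula

We use a function $\mathsf{sat}_\psi:\mathsf{States}\to\mathbb B$ for $\top$, for $\bot$, and for each state sub-formula $\psi$ of $\phi$. We call it *correct* if it is true at exactly the states of $\mathcal M$ that satisfy $\psi$.

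#### Non-temporal operators

For the boolean connectives we require, for all $s$,

$$\mathsf{sat}_\top(s),\qquad \mathsf{sat}_{\neg\alpha}(s)\leftrightarrow\neg\mathsf{sat}_\alpha(s),\qquad \mathsf{sat}_{\alpha\wedge\beta}(s)\leftrightarrow\mathsf{sat}_\alpha(s)\wedge\mathsf{sat}_\beta(s).\tag{3}$$

#### Until formulas

The following construction is applied to each until formula in $\phi$, to $\bot\,\mathcal U\,\beta$ for each $\bigcirc\beta$ in $\phi$, and to $\bot\,\mathcal U\,\top$.

Let $\tau=\alpha\,\mathcal U^{\le n}\beta$. Its counter $k$ has type $K=\{0,\dots,n\}$ if $n$ is finite. Otherwise $K=\{\infty\}$, and the counter is a dummy argument. For a function $z:K\times\mathsf{States}\to\mathbb R$, we abbreviate

$$\overline z(k,s)=\tfrac12\Big(z\big(k,\mathsf{left}(s)\big)+z\big(k,\mathsf{right}(s)\big)\Big),$$

$$(Qz)(k,s)=\begin{cases}\overline z(k,s)&\text{if }\neg\mathsf{exists}(s),\\ \overline z(k-1,s)&\text{if }\mathsf{exists}(s)\wedge\mathsf{sat}_\alpha(s)\wedge\neg\mathsf{sat}_\beta(s)\wedge k>0,\\ 0&\text{otherwise.}\end{cases}$$

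Let $r(k,s)$ be $1$ if $\mathsf{exists}(s)\wedge\mathsf{sat}_\beta(s)$, and $0$ otherwise. These are if-then-else terms of constant size in linear arithmetic with uninterpreted functions. We introduce two functions $x_\tau,y_\tau:K\times\mathsf{States}\to\mathbb R$ and the constraint

$$\forall k,s\cdot\quad x_\tau(k,s)=r(k,s)+(Qx_\tau)(k,s)\quad\wedge\quad y_\tau(k,s)=x_\tau(k,s)+(Qy_\tau)(k,s).\tag{4}$$

For each sub-formula $\psi=\mathbb P_{\bowtie\lambda}\tau$ we add

$$\forall s\cdot\ \mathsf{sat}_\psi(s)\leftrightarrow x_\tau(n,s)\bowtie\lambda.\tag{5}$$

To see what $y_\tau$ does, take $n=\infty$ and a real state with a self-loop that satisfies $\alpha$ but not $\beta$. The first equation reads $x=x$ and allows any value. The second reads $y=x+y$ and forces $x=0$. The next lemma shows that the second equation always selects the right solution.

▶ **Lemma 8.** *Let $Q$ be a finite square matrix with non-negative entries and row sums at most $1$. Let $r$ be a vector for which $v=\sum_{m\ge0}Q^mr$ converges. Then the system*

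$$x=r+Qx,\qquad y=x+Qy$$

*has a solution, and $x=v$ in every solution.*

**Proof.** Clearly $v=r+Qv$. Let $W$ be the space of vectors $z$ with $Q^mz\to0$. It contains $v$, because $Q^mv$ is a tail of a convergent series. The map $I-Q$ sends $W$ into itself. It is injective on $W$, because $Qz=z$ and $Q^mz\to0$ imply $z=0$. As $W$ has finite dimension, the map is onto $W$. So $v=y-Qy$ for some $y$, and $(v,y)$ is a solution.

Let $(v+w,\,y+z)$ be any solution. Subtracting the equations gives $Qw=w$ and $Qz=z-w$. Thus $Q^mz=z-mw$ for all $m$. Since $\|Q^mz\|_\infty\le\|z\|_\infty$, we must have $w=0$. ◀

It remains to identify the series.

▶ **Lemma 9.** *Fix the model functions, and let $\mathsf{sat}_\alpha$ and $\mathsf{sat}_\beta$ be correct. Then (4) has a solution, and every solution satisfies $x_\tau(k,s)=\Pr^s(\alpha\,\mathcal U^{\le k}\beta)$ for all $k$ and $s$.*

**Proof.** The map $Q$ is now a non-negative matrix indexed by $K\times\mathsf{States}$, with row sums $0$ or $1$. Let $p_m(k,s)$ be the probability, starting from $s$, that $m$ is the least witness of $\alpha\,\mathcal U^{\le k}\beta$. Then $p_0=r$. We check that $p_{m+1}=Qp_m$, following the three cases of $Q$.

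- If $s$ is hidden, then $0$ is not a witness, and $i+1$ is a witness iff $i$ is a witness of the tail $s_1s_2\cdots$ for the bound $k$. So $p_{m+1}(k,s)=\overline{p_m}(k,s)$.
- If $s$ is real, $s\models\alpha\wedge\neg\beta$, and $k>0$, then the same holds with the bound $k-1$ for the tail. So $p_{m+1}(k,s)=\overline{p_m}(k-1,s)$.
- Otherwise, either $0$ is a witness or no position is. So $p_{m+1}(k,s)=0$.

Hence $p_m=Q^mr$. The events for different $m$ are disjoint, so $\sum_m(Q^mr)(k,s)$ converges to $\Pr^s(\alpha\,\mathcal U^{\le k}\beta)$. Now apply Lemma 8. ◀

#### Next formulas

For each sub-formula $\psi=\mathbb P_{\bowtie\lambda}(\bigcirc\beta)$ we transcribe (1):

$$\forall s\cdot\ \mathsf{sat}_\psi(s)\leftrightarrow\overline{x_{\bot\,\mathcal U\,\beta}}(\infty,s)\bowtie\lambda.\tag{6}$$

#### The formula $\phi$

The last constraint asks for a simple chain that satisfies $\phi$:

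$$\mathsf{exists}(1)\ \wedge\ \mathsf{sat}_\phi(1)\ \wedge\ \forall s\cdot x_{\bot\,\mathcal U\,\top}(\infty,s)>0.\tag{7}$$

### 4.3 Correctness

**Proof of Theorem 5.** The system (3)–(7) has a constant number of symbols for each sub-formula, plus a constant number for $\top$, $\bot$, and $\bot\,\mathcal U\,\top$. It is written in one pass over $\phi$. The numbers $b$ and $n$ occur only as numerals.

Fix the model functions, and with them the coin chain $\mathcal M$. Each remaining function has one defining constraint among (3)–(6), where $x_\tau$ and $y_\tau$ are defined together. We process these constraints starting with $\top$ and $\bot$ and then moving from smaller to larger formulas, so that each constraint refers only to its own functions and to earlier ones.

By induction, each constraint can be satisfied, and every way of satisfying it makes $\mathsf{sat}_\psi$ correct, or makes $x_\tau$ the vector of probabilities in Lemma 9. For (3) and (5) this is the semantics. For (4) it is Lemma 9, and for (6) it is identity (1).

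Thus (3)–(6) are solvable for every $\mathcal M$. By (2), a solution satisfies (7) if, and only if, $\mathcal M$ is simple and its initial state satisfies $\phi$. As $\mathcal M$ ranges over all coin chains with $b$ states, the theorem follows. ◀

▶ **Remark 10.** In the arXiv version of [2], two of the constraints that (4) replaces need local repairs. The third distance constraint for $\psi_1\,\mathcal U\,\psi_2$ is guarded by $\neg\mathsf{sat}_{\psi_1}$ where $\neg\mathsf{sat}_{\psi_2}$ is required; as printed, it admits the value $\frac12$ in the self-loop example above. The base case for bounded until assigns $0$ to hidden states, which loses the paths that use their last permitted step to reach the target through a hidden state.

## 5 Conclusion

Over simple Markov chains, the temporal part of bounded PCTL satisfiability comes down to one pair of linear equations. The equations determine the probabilities for every choice of transition graph, so the reduction needs no distance functions. The simplification concerns the construction and its proof. We have not implemented the encoding, and we make no claim about its performance in a solver.

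## A Proof of Proposition 6

**Proof.** For membership, guess the model functions, solve (3)–(6) in the order of Section 4.3, and test (7). Each instance of (4) is then a solvable linear system with $2b|K|$ unknowns and coefficients in $\{0,\pm\frac12,\pm1\}$. With unary bounds it has polynomial size, so Gaussian elimination finds a solution in polynomial time. By Lemma 9, any solution will do. Only truth values pass from one system to the next, so nesting does not make the numbers grow.

For hardness, read a 3SAT instance $\psi$ as a PCTL formula. A satisfying assignment gives a simple model with one real state and a self-loop. Conversely, the label of the initial state of any model satisfies $\psi$. So, for every $b\ge1$, the formula $\psi$ has a simple model with at most $b$ states iff it is satisfiable. ◀

## B Proof of Proposition 7

**Proof.** Write $\mathsf A\chi$ for $\mathbb P_{=0}(\top\,\mathcal U\,\neg\chi)$. It holds at $s$ iff $\chi$ holds throughout the set $R(s)$ of real states reachable from $s$. Using propositions $q_1,q_2,\dots$, define $\theta_0=\top$ and

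$$\theta_k=\mathbb P_{>0}(\bigcirc\mathsf A\,q_k)\ \wedge\ \mathbb P_{>0}(\bigcirc\mathsf A\,\neg q_k)\ \wedge\ \mathbb P_{=1}(\bigcirc\theta_{k-1}).$$

The formula $\theta_k$ has a simple model. For $k=0$, take one real state with a self-loop. For $k>0$, take two copies of a simple model of $\theta_{k-1}$, which does not mention $q_k$. Make $q_k$ true throughout one copy and false throughout the other. Then add a real initial state whose successors are the initial states of the two copies.

Next, we show by induction that a real state $s$ satisfying $\theta_k$ has $|R(s)|\ge2^k$. For $k=0$, we have $s\in R(s)$. For $k>0$, the first two conjuncts give states $t\models\mathsf A\,q_k$ and $t'\models\mathsf A\,\neg q_k$, each of which is the next real state with positive probability. By the third conjunct, both satisfy $\theta_{k-1}$. So $R(t)$ and $R(t')$ are disjoint subsets of $R(s)$ with at least $2^{k-1}$ elements each.

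Given a 3SAT instance $\psi$, let $k=|\psi|$ and $\phi=\psi\vee\theta_k$. This formula always has a simple model. If $\psi$ is satisfiable, a smallest one has one state. Otherwise $\psi$ is false at every state, and every simple model has at least $2^k$ states.

Since $|\phi|=O(k\log k)$, we have $2^{|\phi|^{1-\varepsilon}}<2^{k/2}$ for all large $k$. An estimate within this factor is therefore below $2^{k/2}$ when $\psi$ is satisfiable and above $2^{k/2}$ when it is not, so it decides 3SAT. ◀

For fixed $b$, choosing instead any $k$ with $2^k>b$ shows that the hardness in Proposition 6 also holds for formulas that are known to have a simple model.
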